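# A Short Convergence Proof for a Self-Adaptive Extragradient Algorithm for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the self-adaptive extragradient algorithm of Zhu and Yin converges weakly to a solution of a variational inequality in a Hilbert space. The operator is quasimonotone on the whole space, Lipschitz on the feasible set, and demiclosed at zero, and the dual problem is solvable. The feasible zeros that are not dual solutions may form a countable set rather than a finite one. We also assume that the operator, as a map on the whole space, is continuous at a dense set of feasible points. The original proof uses such continuity without listing it, and an example shows that the theorem is false without it.

## 1. Introduction

Variational inequalities provide a common language for optimization, equilibrium, and complementarity problems. Let $\mathscr H$ be a real Hilbert space, let $\mathscr D\subset\mathscr H$ be nonempty, closed, and convex, and let $\phi:\mathscr H\to\mathscr H$. The problem is to find $x\in\mathscr D$ with

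$$\langle\phi(x),x-z\rangle\le0,\quad\forall z\in\mathscr D.\tag{1}$$

Its dual asks for $x\in\mathscr D$ with

$$\langle\phi(z),x-z\rangle\le0,\quad\forall z\in\mathscr D.\tag{2}$$

Write $S$ and $S_d$ for the respective solution sets, and put $Z=\{x\in\mathscr D:\phi(x)=0\}$.

The projection method $s_{n+1}=proj_{\mathscr D}(s_n-\rho\phi(s_n))$ can diverge for a monotone Lipschitz operator. Korpelevich [1] overcame this with the extragradient method

$$t_n=proj_{\mathscr D}(s_n-\rho\phi(s_n)),\qquad s_{n+1}=proj_{\mathscr D}(s_n-\rho\phi(t_n)).$$

A quasimonotone operator brings a further difficulty: the basic estimate controls distances to points of $S_d$, while the limit may lie in $S\setminus S_d$. Liu and Yang [2] handled this for Tseng's method when $Z\setminus S_d$ is finite. Zhu and Yin stated the following result for the method recalled below as Algorithm 4.

**Conclusion 1** ([3, Theorem 5]). *Let $\phi$ be quasimonotone on $\mathscr H$ and Lipschitz on $\mathscr D$, and suppose that $s_n\rightharpoonup s$ and $\liminf\|\phi(s_n)\|=0$ imply $\phi(s)=0$. If $S_d\ne\emptyset$ and $Z\setminus S_d$ is finite, then the iterates converge weakly to a point of $S$.*

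One hypothesis is implicit here. Between its formulas (46) and (47), the proof in [3] applies Lipschitz continuity at points that approach $\mathscr D$ but need not belong to it. We therefore read Conclusion 1 as including continuity of $\phi:\mathscr H\to\mathscr H$ at the points of $\mathscr D$. Some such reading is unavoidable, because the literal statement is false (Example 9). No addition is needed when $\mathscr D$ has an interior point.

After the basic estimate, the proofs in [2, 3] have two long stages.

The first places each weak cluster point in $S_d\cup Z$. It distinguishes cases according to the size of $\phi$ along a subsequence and constructs a sequence of perturbed test points. This argument also appears in [4, Proposition 3.4].

The second encloses the cluster points in separated polyhedra, shows that the iterates eventually stay in their union, and excludes jumps between them. This construction is still used in [5]. The shortest version we know is that of Wang, Liu, and Yang [6, Lemmas 4.4 and 4.5], who follow the same plan with weak neighborhoods and allow certain infinite sets $Z\setminus S_d$.

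In this article, one inequality (Lemma 2) replaces the first stage, and an argument about one real sequence (Lemma 3) replaces the second. The case distinction, the perturbation sequences, and the separating neighborhoods all disappear. The resulting Theorem 7 contains Conclusion 1, read as above, and allows $Z\setminus S_d$ to be countable.

The ingredients have classical sources. Lemma 2 is a quantitative form of the perturbation step in [2, 3]. Extending a strict inequality to a neighborhood before applying quasimonotonicity is a device used by Aussel and Hadjisavvas [7], and similar ball estimates occur in quasiconvex subgradient methods [8]. Lemma 3 joins Opial's uniqueness argument [9] to the one-dimensional case of Ostrowski's connectedness argument ([10, Theorem 26.1]; see also [11, Lemma 2.6]). The basic estimate is the one in [3], with a shorter derivation. Each of these is proved below.

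## 2. Notions and Lemmas

The operator $\phi$ is *quasimonotone* if

$$\langle\phi(y),x-y\rangle>0\ \Longrightarrow\ \langle\phi(x),x-y\rangle\ge0,\quad\forall x,y\in\mathscr H.$$

The metric projection onto $\mathscr D$ is nonexpansive, and a point $w\in\mathscr D$ equals $proj_{\mathscr D}(y)$ exactly when

$$\langle y-w,w-z\rangle\ge0,\quad\forall z\in\mathscr D.\tag{3}$$

Clearly $Z\subset S$. If the restriction of $\phi$ to $\mathscr D$ is continuous, then also $S_d\subset S$: replace $z$ by $x+t(z-x)$ in (2), divide by $t$, and let $t\downarrow0$.

We write $\omega_w(u_n)$ for the set of weak subsequential limits of $\{u_n\}$. Finite sets count as countable.

**Lemma 2.** *Let $\phi:\mathscr H\to\mathscr H$ be quasimonotone and continuous at $z$. If $s_k\rightharpoonup b$ and $\langle\phi(z),b-z\rangle>0$, then there is $\delta>0$ such that, for all large $k$,*

$$\delta\|\phi(s_k)\|\le\langle\phi(s_k),s_k-z\rangle.$$

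*Proof.* Since $\{s_k\}$ is bounded, $\langle\phi(y),s_k-y\rangle\to\langle\phi(z),b-z\rangle>0$ as $(y,k)\to(z,\infty)$. So there are $\delta>0$ and $k_0$ such that $\langle\phi(y),s_k-y\rangle>0$ whenever $\|y-z\|\le\delta$ and $k\ge k_0$. Quasimonotonicity gives $\langle\phi(s_k),s_k-y\rangle\ge0$, that is,

$$\langle\phi(s_k),y-z\rangle\le\langle\phi(s_k),s_k-z\rangle.$$

Maximize the left side over $\|y-z\|\le\delta$. □

**Lemma 3.** *Let $\{u_n\}$ be bounded with $u_{n+1}-u_n\to0$, and suppose that $\|u_n-x\|$ converges for every $x$ in a set $C\subset\mathscr H$. If $\omega_w(u_n)\setminus C$ is countable, then $\{u_n\}$ converges weakly.*

*Proof.* Otherwise $\omega_w(u_n)$ has at least two points. For any distinct $b,c\in\omega_w(u_n)$, the real sequence

$$t_n=\langle u_n,b-c\rangle=\tfrac12\left(\|u_n-c\|^2-\|u_n-b\|^2+\|b\|^2-\|c\|^2\right)$$

has the two cluster values $\langle c,b-c\rangle<\langle b,b-c\rangle$. Hence $b$ and $c$ cannot both lie in $C$, and so $\omega_w(u_n)$ is countable.

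Fix such a pair, and choose $t$ strictly between the two values and outside the countable set $\{\langle a,b-c\rangle:a\in\omega_w(u_n)\}$. Then $t_n<t\le t_{n+1}$ for infinitely many $n$. Along these indices $t_n\to t$, because $t_{n+1}-t_n\to0$. A weak cluster point $a$ of the corresponding $u_n$ satisfies $\langle a,b-c\rangle=t$, a contradiction. □

## 3. Algorithms and Convergence Results

We work under the following conditions.

- **(t1)** $\phi:\mathscr H\to\mathscr H$ is quasimonotone.
- **(t2)** $\phi$ is $\mu$-Lipschitz on $\mathscr D$ for some $\mu>0$.
- **(t3)** If $s_n\in\mathscr D$, $s_n\rightharpoonup s$, and $\phi(s_n)\to0$, then $\phi(s)=0$.
- **(t4)** $S_d\ne\emptyset$, and $Z\setminus S_d$ is countable.
- **(t5)** The points of $\mathscr D$ at which $\phi:\mathscr H\to\mathscr H$ is continuous are dense in $\mathscr D$.

Fix $\varpi,\zeta,\sigma\in(0,1)$ and $\{\tau_n\}\subset(0,2)$ with $0<\liminf\tau_n\le\limsup\tau_n<2$. The following is Algorithm 2 of [3], where our $\sigma$ and $\lambda_n$ are written $\hat\varsigma$ and $\varpi\zeta_n$.

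**Algorithm 4.** Start from $u_0\in\mathscr D$. For $n=0,1,\dots$, perform two steps.

*Step 1.* Let $\lambda_n$ be the largest of $\varpi,\varpi\zeta,\varpi\zeta^2,\dots$ for which $w_n=proj_{\mathscr D}(u_n-\lambda_n\phi(u_n))$ satisfies

$$\lambda_n\|\phi(u_n)-\phi(w_n)\|\le(1-\sigma)\|u_n-w_n\|.\tag{4}$$

*Step 2.* Stop if $u_n=proj_{\mathscr D}(u_n-\phi(u_n))$. Otherwise put

$$\hat v_n=u_n-w_n+\lambda_n\phi(w_n),\qquad v_n=\frac{\|u_n-w_n\|^2}{\|\hat v_n\|^2}\,\hat v_n,\qquad u_{n+1}=proj_{\mathscr D}(u_n-\sigma\tau_nv_n).$$

**Conclusion 5.** *Under (t2), Step 1 is well defined and $\min\{\varpi,\zeta(1-\sigma)/\mu\}\le\lambda_n\le\varpi$.*

*Proof.* Every trial step not exceeding $(1-\sigma)/\mu$ satisfies (4). So the search ends, and either $\lambda_n=\varpi$ or the rejected step $\lambda_n/\zeta$ exceeds $(1-\sigma)/\mu$. □

**Conclusion 6.** *Assume (t2) and $S_d\ne\emptyset$. If the algorithm stops at $u_n$, then $u_n\in S$. Otherwise $\hat v_n\neq0$ and*

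$$\langle v_n,u_n-x\rangle\ge\sigma\|v_n\|^2,\quad\forall x\in S_d.\tag{5}$$

*Proof.* By (3), for any $\rho>0$ the equality $u_n=proj_{\mathscr D}(u_n-\rho\phi(u_n))$ is equivalent to $u_n\in S$. This gives the first claim and shows that $w_n\ne u_n$ if the algorithm continues.

Let $x\in S_d$ and put

$$e_n=\hat v_n-\lambda_n\phi(u_n)=[u_n-\lambda_n\phi(u_n)-w_n]+\lambda_n\phi(w_n).$$

Applying (3) to the bracket and (2) to the last term gives $\langle e_n,w_n-x\rangle\ge0$. Using in turn (2) at $z=u_n$, this inequality, and (4), we get

$$\langle\hat v_n,u_n-x\rangle\ge\langle e_n,u_n-x\rangle\ge\langle e_n,u_n-w_n\rangle\ge\sigma\|u_n-w_n\|^2>0.$$

Thus $\hat v_n\ne0$, and multiplying by $\|u_n-w_n\|^2/\|\hat v_n\|^2$ yields (5). □

**Theorem 7.** *Under (t1)–(t5), Algorithm 4 either stops at a point of $S$ or generates a sequence that converges weakly to a point of $S$.*

*Proof.* Suppose that it does not stop. For $x\in S_d$, nonexpansiveness of the projection and (5) give

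$$\|u_{n+1}-x\|^2\le\|u_n-x-\sigma\tau_nv_n\|^2\le\|u_n-x\|^2-\sigma^2\tau_n(2-\tau_n)\|v_n\|^2.\tag{6}$$

Hence $\|u_n-x\|$ converges, $\{u_n\}$ is bounded, and $v_n\to0$. By (t2) and $\|u_n-w_n\|\le\|\phi(u_n)\|$, the sequences $\{\phi(u_n)\}$, $\{w_n\}$, and $\{\hat v_n\}$ are bounded too. Therefore

$$\|u_{n+1}-u_n\|\le2\|v_n\|\to0,\qquad\|u_n-w_n\|^2=\|v_n\|\,\|\hat v_n\|\to0.\tag{7}$$

For each $z\in\mathscr D$, (3) and Conclusion 5 now give

$$\langle\phi(u_n),u_n-z\rangle\le\left\langle\phi(u_n)+\frac{w_n-z}{\lambda_n},\,u_n-w_n\right\rangle\longrightarrow0.\tag{8}$$

Suppose that $u_{n_k}\rightharpoonup b\notin S_d$. Since $\mathscr D$ is weakly closed, $b\in\mathscr D$, so $\langle\phi(z),b-z\rangle>0$ for some $z\in\mathscr D$. By (t2) this persists at nearby points of $\mathscr D$, so by (t5) we may take $\phi$ to be continuous at $z$. Lemma 2 and (8) force $\phi(u_{n_k})\to0$, and (t3) gives $b\in Z$.

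Thus $\omega_w(u_n)\setminus S_d$ lies in the countable set $Z\setminus S_d$. By Lemma 3 with $C=S_d$, the sequence converges weakly, and its limit belongs to $S_d\cup Z\subset S$. □

**Remark 8.** (i) Condition (t5) holds if $\phi$ is continuous on $\mathscr H$. It also follows from (t2) if $\mathscr D$ has an interior point, since the interior is then dense in $\mathscr D$.

(ii) Countability also covers condition (A4) of [6]. That condition provides vectors $r_1,\dots,r_m$ such that $y\mapsto(\langle r_j,y\rangle)_{j\le m}$ maps $Z\setminus S_d$ injectively onto a uniformly separated subset of $\mathbb R^m$, and such a subset is countable.

The next example is not needed for the proof. It shows that neither (t5) nor the countability assumption can be deleted. Its iterates behave like the slowly circling sequence in [11, Example 2.10].

**Example 9.** Let $\mathscr H=\mathbb C\times\mathbb R$, viewed as Euclidean $\mathbb R^3$, and identify $\mathscr D=\mathbb C\times\{0\}$ with $\mathbb C$. Put

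$$f(z)=1-\frac1{\max\{1,|z|\}},\qquad\phi(z,t)=(i\,g(z,t)\,z,\ \kappa),$$

with either of the following choices:

- **(a)** $\kappa=1$, and $g(z,t)$ equals $1$ for $t<0$, $f(z)$ for $t=0$, and $0$ for $t>0$.
- **(b)** $\kappa=0$, and $g(z,t)=f(z)$.

*In both cases (t1)–(t3) hold and $0\in S_d$. Case (a) satisfies every listed hypothesis of Conclusion 1, with $Z=\emptyset$. In case (b), $\phi$ is Lipschitz on $\mathscr H$. Yet for all admissible parameters and every $|u_0|>1$, the iterates cluster at every point of the unit circle.*

*Proof.* The map $z\mapsto f(z)z$ is the identity minus the projection onto the unit disc, so it is Lipschitz. This gives (t2), and global Lipschitz continuity in (b). Condition (t3), also in the form stated in Conclusion 1, is vacuous in (a), where $\|\phi\|\ge1$, and follows from continuity in (b). Since $\langle iz,z\rangle=0$, we have $0\in S_d$.

Suppose that quasimonotonicity fails for points $p=(z,t)$ and $p'=(z',t')$. The failure is symmetric in the two points, so we may assume $t'\ge t$. With $m=\langle iz,z'\rangle$, it reads

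$$g(p)m+\kappa(t'-t)>0>g(p')m+\kappa(t'-t).$$

As $g\ge0$, this forces $m<0$, $\kappa(t'-t)>0$, and $g(p)<g(p')$. But $\kappa=0$ in (b), while in (a) $t'>t$ implies $g(p')\le g(p)$. So (t1) holds.

Now suppose that $d_n:=|u_n|-1>0$. Then $f(u_n)>0$, so the algorithm does not stop at $u_n$. With $\alpha_n=\lambda_nf(u_n)$ and $\beta_n=\lambda_nf(w_n)$, we have

$$w_n=(1-i\alpha_n)u_n,\qquad\hat v_n=\big((\alpha_n\beta_n+i(\alpha_n+\beta_n))u_n,\ \lambda_n\kappa\big).$$

Putting $\gamma_n=\sigma\tau_n\|u_n-w_n\|^2/\|\hat v_n\|^2>0$, we obtain

$$u_{n+1}=q_nu_n,\qquad q_n=1-\gamma_n\alpha_n\beta_n-ih_n,\qquad h_n=\gamma_n(\alpha_n+\beta_n)>0.$$

Formulas (6) and (7) used only (t2) and $S_d\ne\emptyset$. By (6) with $x=0$, we have $h_n\le|q_n|\le1$. Since $|q_n|\ge\operatorname{Re}q_n$ and $\alpha_n|u_n|=\lambda_nd_n$,

$$d_{n+1}\ge d_n-\gamma_n\beta_n\lambda_nd_n\ge(1-\varpi h_n)d_n>0.\tag{9}$$

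By induction, the algorithm never stops.

By (7), $q_n\to1$ and $\lambda_nd_n=\|u_n-w_n\|\to0$. So $d_n\to0$, and (9) forces $\sum h_n=\infty$. Write $q_n=|q_n|e^{-i\theta_n}$ with $0<\theta_n<\pi$. Then $\theta_n\to0$ and $\theta_n\ge h_n$. Hence the argument of $u_n$ decreases to $-\infty$ in steps tending to zero while $|u_n|\to1$, which proves the claim. □

## 4. Conclusions

Under (t1)–(t5), weak convergence of the Zhu–Yin algorithm follows from its basic distance estimate and two elementary lemmas. Lemma 2 replaces formulas (41)–(47) of [3], and Lemma 3 replaces formulas (48)–(63). Neither lemma depends on the algorithm.

The shorter proof also weakens finiteness of $Z\setminus S_d$ to countability. Example 9 shows that convergence can fail if this restriction is removed, or if the continuity used implicitly in [3] is omitted.
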